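\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title[Matching tail bounds for dimension estimation]{Matching tail bounds for intrinsic dimension estimation with Gaussian kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove upper and lower bounds on the error probability of the local Gaussian kernel estimator of intrinsic dimension. They agree up to absolute constants, simultaneously in the sample size, the dimension, the precision and the confidence level, at every bandwidth where the flat approximation is accurate relative to the precision. This sharpens a concentration theorem of Andersson. Overestimation and underestimation behave very differently. At fixed precision, the exponent for overestimation exceeds the known one by a factor $e^{d/2+O(\sqrt d)}$, while underestimation has a heavy tail caused by a few close samples. We also give a Bernstein bound with explicit constants and the exact asymptotic variance.
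\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_n$ be i.i.d.\ with density $p$ on a $d$-dimensional submanifold $\Omega\subset\R^N$, and fix $x\in\Omega$ with $p(x)>0$. We study how reliably $d$ can be read off from the kernel sums
\[
S(x,t)=\frac1n\sum_{i=1}^nK_t(x,X_i),\qquad K_t(x,z)=e^{-\|x-z\|^2/t}.
\]
Their means grow like $t^{d/2}$ for small $t$. This leads to the estimator
\begin{equation}\label{eq:est}
\hat d=\hat d(x,t)=2\log_2\frac{S(x,2t)}{S(x,t)},
\end{equation}
a local version of the method of \cite{coifman}. Throughout the paper we write
\[
m=d/2,\qquad m!=\Gamma(m+1),\qquad \Lambda=np(x)(\pi t)^{m},\qquad P_t=p(x)(2\pi t)^m,
\]
so that $nP_t=2^m\Lambda$.

Andersson \cite[Theorem 1]{andersson} proved a finite-sample concentration inequality for \eqref{eq:est}. For $0<\eps\le1$ and $t$ below an explicit threshold, it has the form
\begin{equation}\label{eq:old}
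\P(|\hat d-d|\ge\eps)\le2\exp\left(-C^{-1}\min\{nP_t\eps^2,\ \Lambda\eps\}\right).
\end{equation}
Tightening this bound is posed there as a problem. We solve it by finding the true order of the left-hand side.

The answer involves two functions. Let $G$ be a gamma variable with shape $m$ and scale $1$, and set
\begin{equation}\label{eq:HQ}
H(\theta)=\E\bigl[1-\exp(-\theta e^{-G})\bigr],\qquad Q=H^{-1}:(0,1)\to(0,\infty),
\end{equation}
with $Q=\infty$ on $[1,\infty)$. Further, let
\begin{equation}\label{eq:Pi}
\nu(v)=\frac{\Lambda v^m}{m!},\qquad
\Pi(y)=\min\Bigl\{1,\ \nu\Bigl(1+\log_+\frac1y\Bigr)\Bigr\}\,(2d)^{-d(y-1)_+}.
\end{equation}
For a flat manifold with constant density, $\nu(v)$ is the expected number of samples within distance $\sqrt{tv}$ of $x$. Our main result is that
\begin{equation}\label{eq:main}
\begin{gathered}
C^{-1}\,T(C\eps)\ \le\ \P(|\hat d-d|\ge\eps)\ \le\ C\,T(\eps/C),\\
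\text{where}\quad T(u)=e^{-\Lambda uQ(u)}+\Pi(\Lambda u),
\end{gathered}
\end{equation}
with an \emph{absolute} constant $C$. This holds for all $n,d\ge1$ and $0<\eps\le1$, provided that the relative error $\eta(t)$ of the flat approximation, defined in \eqref{eq:eta}, is at most $\eps/300$. The first term of $T$ accounts for a shortage of samples near $x$. The second accounts for one sample, or a cluster, unusually close to $x$.

\textbf{Our contributions}:
\begin{enumerate}
\item We prove the upper bound in \eqref{eq:main}, separately for each tail (Theorem~\ref{thm:upper}). Compared with \eqref{eq:old} at fixed $\eps$, the exponent for overestimation gains a factor $e^{d/2+O(\sqrt d)}$. The two-sided exponent gains a factor of order $d\log d$ when $\Lambda\gtrsim1$, and the bound remains informative for exponentially small $\Lambda$.
\item We prove the matching lower bound at every confidence level (Theorem~\ref{thm:lower}).
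\item We give a fully explicit inequality that improves \cite[Theorem 1]{andersson} under its own hypotheses (Proposition~\ref{prop:bern}). Its leading constant is optimal, and it holds for bandwidths of the optimal order $\eps^2$.
\end{enumerate}
As a consequence, we find the resolution of the estimator uniformly in $d$. In high dimension it can be exponentially finer than the scale $1/\sqrt{nP_t}$ that applies for fixed $d$.

\textbf{Paper organization}: Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} contains the setup, the two theorems with their proofs, and their consequences. Section~\ref{sec:conclusion} lists open questions. The classical results we use are stated in Appendix~\ref{app:classical}, and the supporting statements are proved in Appendix~\ref{app:proofs}.

\section{Background and Related Work}\label{sec:related}
Estimating dimension from volume growth goes back to the correlation integral \cite{gp}. Kernel versions appear in \cite{hein,coifman}, and a bandwidth rule for the Gaussian kernel in \cite{berry}. Finite-sample guarantees for other estimators are given in \cite{farahmand,grillet}, and minimax error probabilities over all estimators are studied in \cite{kim}.

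The closest work is \cite{andersson}. We take from it the regularity model and the reduction of each tail of $\hat d$ to the sign of an i.i.d.\ sum. That paper also proves an anti-concentration bound through the Berry--Esseen theorem. Its additive error is of order $(nP_t)^{-1/2}$ for fixed $d$, so it does not reach exponentially small probabilities.

For the derivative analogue of \eqref{eq:est}, Seo, Jeong and Kim \cite{seo} obtain a bias of order $t$ under smoothness greater than two, and the minimax integrated squared risk $(nt^{d/2})^{-1}$. Their constants depend on the dimension, and their main results concern risk rather than tails. Bias expansions for a likelihood estimator are derived in \cite{dutta}.

Biroli and M\'ezard \cite{biroli} treat high-dimensional kernel density estimators as partition functions of a random energy model, building on limit theorems for sums of random exponentials \cite{bkl,bbm}. They show that the law of large numbers survives beyond the range of the central limit theorem when $(\log n)/d$ is fixed and $d\to\infty$. The same phenomenon is responsible for the shape of $Q$, and Proposition~\ref{prop:window} is an analogue of the critical law of large numbers in \cite{bkl,bbm}. Our two theorems are non-asymptotic and also cover rare events.

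Finally, splitting a tail into an exponential term and a large-summand term is classical \cite{fuk}, as is the use of exponential tilting for lower tails of positive sums \cite{jain}. For any i.i.d.\ sum, Hahn and Klass \cite{hahn} construct from the law of the summands a function $F$ such that the tail lies between a constant times $F^2$ and $2F$. We use these general ideas. What is new is an explicit evaluation for \eqref{eq:est} that is uniform in the dimension and the distribution, and that loses no power in the term coming from a single large summand.

\section{Methodology and main results}\label{sec:method}
The point $x$ and the bandwidth $t$ are deterministic. The letter $C$ denotes absolute constants, which may change between occurrences. We write $z_\pm=\max\{\pm z,0\}$.

Our proofs use the distribution only through one number. Let $v_d=\pi^m/m!$ be the volume of the unit ball, let $X\sim p$, and let $G'$ be a gamma variable with shape $m+1$ and scale $1$. Define
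\begin{equation}\label{eq:eta}
\begin{gathered}
R(\rho)=\frac{\P(\|X-x\|\le\rho)}{p(x)v_d\rho^d},\qquad
\omega(\rho)=\sup_{0<\rho'\le\rho}|R(\rho')-1|,\\
\eta=\eta(t)=\E\,\omega\bigl(\sqrt{2tG'}\bigr).
\end{gathered}
\end{equation}
To bound $\eta$ geometrically we use the model of \cite[Definition 3.1]{andersson}, with the distance to the boundary absorbed into $r$.

\begin{definition}\label{def:reg}
The manifold $\Omega$ is \emph{locally $(L,M,r)$-regular at $x$} if $\Omega\cap B_r(x)$ is closed in the open ball $B_r(x)$, has no boundary, and is a smooth graph over a subset of $T_x\Omega$ with the following properties. Above $z\in T_x\Omega$, its height is at most $L\|z\|^2$ and its volume element lies between $1-M\|z\|^2$ and $1+M\|z\|^2$.
\end{definition}

\begin{lemma}[Geometric error]\label{lem:geom}
Suppose that $\Omega$ is locally $(L,M,r)$-regular at $x$, that $p$ is $\kappa$-Lipschitz, and that $2dt\le r^2$. With $\ell=\sqrt{(d+4)t}$,
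\begin{equation}\label{eq:geom}
\eta(t)\le\frac{\kappa\ell}{p(x)}(1+M\ell^2)+(M+mL^2)\ell^2+2^{m+1}e^{-r^2/4t}+\frac{2e^{-r^2/2t}}{P_t}.
\end{equation}
In particular, the hypotheses of \cite[Lemma 3.7]{andersson} with tolerance $\eta_0\in(0,1/2)$ imply $\eta(t)\le\eta_0$.
\end{lemma}

Put $U=\|X-x\|^2/t$ and $K=e^{-U}$, so that $K_t(x,X)=K$ and $K_{2t}(x,X)=\sqrt K$. Let $h_\theta(k)=k(1-e^{-\theta k})$.

\begin{lemma}[Comparison with the flat model]\label{lem:comp}
For $f\in C^1[0,1]$ with $f(0)=0$,
\begin{equation}\label{eq:identity}
n\E f(K)=\Lambda\,\E\bigl[f'(e^{-G'})R(\sqrt{tG'})\bigr].
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*)]
\item $|n\E K^q-\Lambda q^{-m}|\le\eta\Lambda q^{-m}$ for all $q\ge1/2$;
\item $|n\P(U\le v)-\nu(v)|\le2\eta\,\nu(v)$ for all $0\le v\le d+1$;
\item $|n\E h_\theta(K)-\Lambda H(\theta)|\le2\eta\Lambda$ and $n\E[K\min\{1,\theta K\}]\le2\Lambda(H(\theta)+2\eta)$ for all $\theta>0$.
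\end{enumerate}
\end{lemma}

\begin{lemma}[Size of $Q$]\label{lem:Q}
For $0<u\le2/5$,
\[
2^mu\le Q(u)\le5e^mu,\qquad \min\{Q(u),e^{m/2}\}\le C2^mu.
\]
For fixed $u\in(0,1)$ and $d\to\infty$, we have $\log Q(u)=m+(\Phi^{-1}(u)+o(1))\sqrt m$, where $\Phi$ is the standard normal distribution function.
\end{lemma}

\subsection{Concentration bounds}
Given $\eps>0$, let $a=2^{(d+\eps)/2}$, $\tilde a=2^{(d-\eps)/2}$, and
\[
W=K-\sqrt K/a,\qquad Y=K-\sqrt K/\tilde a .
\]
A subscript $i$ indicates evaluation at $X_i$. As in \cite{andersson},
\begin{equation}\label{eq:lin}
\{\hat d-d\ge\eps\}=\Bigl\{\sum_iW_i\le0\Bigr\},\qquad
\{\hat d-d\le-\eps\}=\Bigl\{\sum_iY_i\ge0\Bigr\}.
\end{equation}
These summands are far from symmetric:
\begin{equation}\label{eq:asym}
W_+\le K,\qquad W_-\le\min\Bigl\{\frac{\sqrt K}{a},\ \frac1{4a^2}\Bigr\},
\end{equation}
and the same holds for $Y$ with $\tilde a$ in place of $a$. Combining \eqref{eq:asym} with all moments of $K$ gives our first bound. Define
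\begin{gather*}
\sigma_\pm=|1-2^{\mp\eps/2}|-\eta(1+2^{\mp\eps/2}),\\
V_\pm=(1+\eta)(1+2^{-m\mp\eps})-(1-\eta)2^{1\mp\eps/2}(2/3)^m,\\
b_d=\min\Bigl\{\frac13,\ \sup_{j\ge3}\Bigl(\frac{36(2/j)^m}{j!}\Bigr)^{1/(j-2)}\Bigr\},\qquad
B_+=\frac{2^{-m-\eps}}{12},\qquad B_-=2^mb_d,
\end{gather*}
where $j$ runs over the integers.

\begin{proposition}[Explicit Bernstein bound]\label{prop:bern}
For every $\eps>0$ with $\sigma_\pm>0$,
\[
\P\bigl(\pm(\hat d-d)\ge\eps\bigr)\le\exp\left(-\frac{nP_t\,\sigma_\pm^2}{2V_\pm+2B_\pm\sigma_\pm}\right).
\]
Furthermore, $b_d\le C/(d\log 2d)$.
\end{proposition}

\begin{remark}[Comparison with \cite{andersson}]
Let $c$ be the margin in \cite[Theorem 1]{andersson} and put $\sigma=(1-c)|1-2^{\mp\eps/2}|$. The exponents of that theorem can be written as
\[
\frac{nP_t\,\sigma^2}{16+\frac23(2^{\mp\eps/2}+2^m)\sigma}.
\]
Its hypotheses and Lemma~\ref{lem:geom} give $\sigma_\pm\ge\sigma$, and $V_\pm<4$ for $\eps\le1$. Since $B_\pm\le2^m/3$, Proposition~\ref{prop:bern} is then strictly stronger for both tails.

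As $\eps,\eta\to0$, we have $V_\pm\to\Gamma_0=1-2(2/3)^m+2^{-m}$. For $d=3$ the constant $16$ thus becomes $2\Gamma_0\approx0.53$, which saves a factor of about $30$ in $n$. This constant is optimal. Indeed, if $d$ is fixed, $nP_t\to\infty$, $\eps=z/\sqrt{nP_t}$ and $\eta=o(\eps)$, the Lindeberg theorem applied to \eqref{eq:lin} shows that each tail tends to $1-\Phi\bigl(z\log2/(2\sqrt{\Gamma_0})\bigr)$.
\end{remark}

In high dimension the variance of $K$ comes from distances at which there are typically no samples, so sharp bounds have to go beyond the variance. For the rest of this subsection and the next we set
\[
s=1-2^{-\eps/2},\qquad y=\Lambda s,\qquad \bar\theta=Q(5s/4),
\]
and assume that
\begin{equation}\label{eq:A}
0<\eps\le1,\qquad 0<c\le1/4,\qquad \eta(t)\le cs/20.
\end{equation}
Then $0.29\eps\le s\le0.35\eps$, $s<0.3$ and $\eta<1/100$. Lemmas~\ref{lem:comp}(a) and~\ref{lem:Q} give
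\begin{equation}\label{eq:means}
|n\E W-y|\le2\eta\Lambda,\qquad -2y\le n\E Y\le-\frac y2,\qquad \bar\theta\le\min\{7s,2\}\,e^m.
\end{equation}

\begin{lemma}[Truncated moments]\label{lem:trunc}
Assume \eqref{eq:A}. For every $b\ge1/\bar\theta$,
\[
n\E[K;\,K\ge b]\le3y,\qquad n\E\bigl[\min\{Y,b\}^2\bigr]\le31by.
\]
\end{lemma}

The next lemma says that a ball which is rarely occupied stays so after a slight enlargement.

\begin{lemma}\label{lem:enlarge}
There is an absolute constant $J_0\ge1$ with the following property. If $\Lambda\le e^m$, $v\ge1$ and $\nu(v)=e^{-J}$ with $J\ge J_0$, then $\nu(v+\log J)\le e^{-J/2}$.
\end{lemma}

\begin{theorem}[Concentration]\label{thm:upper}
Assume \eqref{eq:A}. For all $n,d\ge1$,
\begin{align}
\P(\hat d-d\ge\eps)&\le\exp\Bigl(-\frac{c^2}{80}\,y\,Q\bigl((1-c)s\bigr)\Bigr),\label{eq:up1}\\
\P(\hat d-d\le-\eps)&\le C\bigl(e^{-yQ(s)/C}+\Pi(y/C)\bigr).\label{eq:up2}
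\end{align}
\end{theorem}

\begin{proof}
\emph{Overestimation.} Let $\theta=Q((1-c)s)$ and $\lambda=c\theta/40$. By Lemma~\ref{lem:Q}, $\lambda4^{-m}\le cs/8$, so $\lambda W_-\le1$. The function $\phi(z)=e^{-z}-1+z$ is at most $z(1-e^{-z})$ for $z\ge0$, and at most $z^2$ for $-1\le z\le0$. Hence \eqref{eq:asym} gives
\[
\phi(\lambda W)\le\lambda h_\theta(K)+\lambda^24^{-m}K .
\]
By Markov's inequality, \eqref{eq:means} and Lemma~\ref{lem:comp},
\begin{align*}
\log\P\Bigl(\sum_iW_i\le0\Bigr)&\le-\lambda n\E W+n\E\phi(\lambda W)\\
&\le-\lambda\Lambda\bigl[(s-2\eta)-((1-c)s+2\eta)-2\lambda4^{-m}\bigr]\le-\frac{\lambda cy}{2}.
\end{align*}
This is \eqref{eq:up1}.

\emph{Underestimation, large $y$.} Write $P=\P(\sum_iY_i\ge0)$. We have $s/2\le\sigma_-\le2s$ and $V_-<4$. Lemma~\ref{lem:Q} and the inequality $d\log2d\le Ce^{m/2}$ give
\begin{equation}\label{eq:minQ}
\min\{\bar\theta,d\log2d\}\le C2^ms .
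\end{equation}
Proposition~\ref{prop:bern} therefore yields an absolute constant $C_1\ge1000$ such that
\[
P\le\exp\bigl(-y'\min\{\bar\theta,d\log2d\}\bigr),\qquad y'=y/C_1.
\]
If $y'>1$, then $\Lambda\ge1$. Since $m!\le(2d)^d$, we get $(2d)^{-dy'}\le\Pi(y')$, and \eqref{eq:up2} follows.

\emph{Underestimation, small $y$.} Let $y'\le1$, $v=\log(e/y')$ and $J=-\log\nu(v)$. We may assume that $J\ge J_0$ and $y\bar\theta\ge7C_1^2$, since otherwise the right-hand side of \eqref{eq:up2} exceeds $1$ for large $C$. Then $\Pi(y')=e^{-J}$. By \eqref{eq:means}, $y\bar\theta\le7e^my^2/\Lambda$, and since $y\le C_1$ this forces $\Lambda\le e^m$.

We truncate at $b=\max\{1/\bar\theta,\ y'/J\}$. The sum $\sum_i\min\{Y_i,b\}$ has mean at most $-y/2$. By Lemma~\ref{lem:trunc} and Theorem~\ref{thm:bern},
\[
\P\Bigl(\sum_i\min\{Y_i,b\}\ge-\frac y4\Bigr)\le\exp\Bigl(-\frac{y}{1000b}\Bigr)\le e^{-y\bar\theta/1000}+e^{-J}.
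\]
Outside this event, $\sum_iY_i\ge0$ implies $\sum_iK_i\mathbf 1\{K_i\ge b\}>y/4\ge e^{-v}$. So either two samples have $K_i\ge b$, or one sample has $K_i\ge\max\{b,e^{-v}\}$. Both are impossible if $b>1$. Otherwise
\[
0\le\log(1/b)\le\min\{\log\bar\theta,\ v+\log J\},\qquad \log\bar\theta\le d+1,
\]
so Lemma~\ref{lem:comp}(b) applies. Together with Lemma~\ref{lem:enlarge} it gives $n\P(K\ge b)\le2e^{-J/2}$. The first alternative thus has probability at most $\frac12(2e^{-J/2})^2=2e^{-J}$. The second has probability at most $2\nu(v)=2e^{-J}$. Altogether $P\le e^{-y\bar\theta/1000}+5\Pi(y')$.
\end{proof}

\subsection{Anti-concentration}
We now show that both terms of $T$ are needed. For the first we thin the sample near $x$ by an exponential tilt. The following lemma says how strong the tilt must be to reverse the sign of $\E W$.

\begin{lemma}[Drift under thinning]\label{lem:drift}
Assume \eqref{eq:A}. Then $\P(W>0)\le\min\{0.9,\ 4^{m+1}\Lambda/n\}$. Moreover, there are $C_0\ge1$ and $c_0>0$, depending only on $c$, such that
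\[
n\E\bigl[We^{-C_0\theta W_+}\bigr]\le-c_0\Lambda H(\theta)\qquad\text{whenever }H(\theta)\ge(1+c)s.
\]
\end{lemma}

\begin{theorem}[Anti-concentration]\label{thm:lower}
Assume \eqref{eq:A}. For all $n,d\ge1$,
\begin{align}
\P(\hat d-d\ge\eps)&\ge C_c^{-1}\exp\bigl(-C_c\,y\,Q((1+c)s)\bigr),\label{eq:low1}\\
\P(|\hat d-d|\ge\eps)&\ge C^{-1}\,\Pi(Cy),\label{eq:low2}
\end{align}
where $C_c$ depends only on $c$.
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{eq:low1}.} Put $A_0=360/c_0^2$. Suppose first that $4^m\Lambda\le A_0$. Since $1-q\ge e^{-3q}$ on $[0,0.9]$, Lemma~\ref{lem:drift} shows that all $W_i$ are nonpositive with probability at least $e^{-12A_0}$, which suffices.

Now let $4^m\Lambda>A_0$ and $\theta_+=Q((1+c)s)$. The function $\theta H(\theta)$ increases continuously to infinity, so there is $\theta\ge\theta_+$ with
\[
\Lambda\theta H(\theta)=\Xi,\qquad \Xi=\max\{A_0,\ (1+c)y\theta_+\}.
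\]
Write $z=\Lambda H(\theta)$. By Lemma~\ref{lem:comp}(c), $n\E[K\min\{1,\theta K\}]\le4z$. We also have
\begin{equation}\label{eq:budget}
4^m\Lambda H(\theta)^2\ge A_0/7 .
\end{equation}
For $H(\theta)\ge2/5$ this follows from $4^m\Lambda>A_0$. For $H(\theta)<2/5$, Lemma~\ref{lem:Q} gives $\theta\le5e^mH(\theta)$, so the left-hand side is at least $\Xi/5$.

Under $\tilde\P$, let the samples be i.i.d.\ with density $e^{-C_0\theta W_+}/Z$ relative to the law of $X$. The normalizing constant satisfies $0.1\le Z\le1$, and $n\tilde\E W\le-c_0z$, both by Lemma~\ref{lem:drift}. Using $W_+^2e^{-\theta W_+}\le\theta^{-1}K\min\{1,\theta K\}$, \eqref{eq:asym} and \eqref{eq:budget}, we get
\[
n\tilde\E W^2\le10\Bigl(\frac{4z}\theta+\frac{2\Lambda}{4^m}\Bigr)\le10\Bigl(\frac{4z^2}{\Xi}+\frac{14z^2}{A_0}\Bigr)\le\frac{c_0^2z^2}{2}.
\]
Chebyshev's inequality gives $\tilde\P(\sum_iW_i\le0)\ge1/2$. Bounding relative entropy by the $\chi^2$-divergence for each sample,
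\[
\KL(\tilde\P\,\|\,\P)\le\frac{n\Var(e^{-C_0\theta W_+})}{Z^2}\le100C_0^2\,n\E\bigl[\min\{1,\theta K\}^2\bigr]\le400C_0^2\,\Xi .
\]
By \eqref{eq:dp}, $\P(\sum_iW_i\le0)\ge\frac14\exp(-800C_0^2\Xi)$. This proves \eqref{eq:low1}.

\emph{Proof of \eqref{eq:low2}.} Let $A$ be a large absolute constant. If $\bar\theta\min\{1,y\}<A$, then $y\bar\theta\le A(1+y)$. In that case \eqref{eq:low1} with $c=1/4$ gives the claim, because $\Pi(Cy)\le2^{1-Cy}$.

So assume that $\bar\theta\min\{1,y\}\ge A$. As $\bar\theta\le2e^m$, the choice of $A$ makes $m$ as large as we wish. Put
\[
y'=2500y,\qquad j=\lceil y'\rceil,\qquad v=1+\log_+(1/y'),\qquad b=e^{-v},\qquad q=\P(K\ge b).
\]
We will place exactly $j$ samples in $\{K\ge b\}$. Note that $b\le y'/e\le jb$. For large $A$ the following hold.
\begin{itemize}
\item We have $b\ge A/(e\bar\theta)\ge8e^{-m}$. Hence Lemma~\ref{lem:trunc} applies, $v\le m$, and $\tilde a^2b\ge4$. The last inequality gives $Y\ge b/2$ on $\{K\ge b\}$.
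\item By Lemma~\ref{lem:comp}(b), $q\le\P(U\le m)/\P(U\le2m)\le2^{1-m}\le1/2$ and $nq\ge\nu(v)/2$. By Lemma~\ref{lem:trunc}, $nq\le3y/b\le j/2$.
\item By Lemma~\ref{lem:comp}(b) and Stirling's formula,
\[
n\ge\nu(2m)/2\ge\Lambda e^m/2\ge y\bar\theta/4\ge A\max\{1,y\}/4\ge j.
\]
\end{itemize}
Condition on the event that $K_i\ge b$ holds for exactly a given set of $j$ indices. These samples contribute at least $jb/2\ge450y$ to $\sum_iY_i$. The others are i.i.d.\ with the law of $X$ given $K<b$. By \eqref{eq:means} and Lemma~\ref{lem:trunc}, their contribution has mean at least $-2(2y+3y)=-10y$ and variance at most $62by\le\frac12(350y)^2$. It is therefore at least $-360y$ with probability at least $1/2$. Summing over the sets of indices,
\[
\P\Bigl(\sum_iY_i\ge0\Bigr)\ge\frac12\binom njq^j(1-q)^{n-j}\ge\frac12\Bigl(\frac{nq}{j}\Bigr)^je^{-2nq}\ge\frac12\Bigl(\frac{\nu(v)}{2ej}\Bigr)^j .
\]
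If $y'\le1$, then $j=1$ and this is at least $\Pi(y')/(4e)$. If $y'>1$, then $v=1$ and $j\le2y'\le5000\Lambda$. For large $m$ we get
\[
\frac{\nu(1)}{2ej}\ge\frac1{10^4e\,m!}\ge(2d)^{-d/2},
\]
so the probability is at least $\frac12(2d)^{-dy'}\ge\frac12\Pi(2y')$. Since $\Pi$ is nonincreasing, \eqref{eq:low2} follows.
\end{proof}

\begin{corollary}[Matching bounds]\label{cor:main}
If $0<\eps\le1$ and $\eta(t)\le\eps/300$, then \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Condition \eqref{eq:A} holds with $c=1/4$. Add \eqref{eq:up1} and \eqref{eq:up2}, and average \eqref{eq:low1} and \eqref{eq:low2}. Then use that $Q$ is increasing, $\Pi$ is nonincreasing, and $0.29\eps\le s\le0.35\eps$.
\end{proof}

Thus, for the interval $(\hat d-\eps,\hat d+\eps)$ to contain $d$ with probability at least $1-\delta$, the condition $T(\eps/C)\le\delta/C$ is sufficient and $T(C\eps)\le C\delta$ is necessary.

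\begin{remark}[Large samples]
For $y\ge1$ the result takes a simple form. Proposition~\ref{prop:bern}, Theorem~\ref{thm:lower} and \eqref{eq:minQ} give
\[
C^{-1}e^{-CI}\le\P(|\hat d-d|\ge\eps)\le2e^{-I/C},\qquad I=\min\{nP_t\eps^2,\ \Lambda\eps\,d\log2d\}.
\]
So the second term in \eqref{eq:old} is too small by a factor of order exactly $d\log2d$. For overestimation alone, at fixed $\eps$, the exponents in \eqref{eq:up1} and \eqref{eq:low1} are $\Lambda e^{d/2+O(\sqrt d)}$ by Lemma~\ref{lem:Q}.
\end{remark}

\subsection{Bandwidth and sample size}
Fix $d$ and the regularity parameters. Lemma~\ref{lem:geom} gives $\eta(t)=O(\sqrt t)$, so a small multiple of $\eps^2$ is an admissible bandwidth. By Proposition~\ref{prop:bern}, precision $\eps$ is then reached with probability $1-\delta$ from
\[
n=O\bigl(\eps^{-(d+2)}\log(2/\delta)\bigr)
\]
samples. When $\kappa>0$, the conditions of \cite{andersson}, recalled in \eqref{eq:five}, force $t=O(\eps^2/\log(1/\eps))$. This costs an extra factor $\log^{d/2}(1/\eps)$ in $n$.

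The order $\eps^2$ cannot be increased. Take a density on $\R^d$ equal to $p(x)+\kappa\|z-x\|$ for $z$ near $x$. Then $\E K=(\pi t)^m(p(x)+\kappa\sqrt t\,\E\sqrt G)$ up to an error exponentially small in $1/t$. Hence the almost sure limit of $\hat d-d$ as $n\to\infty$ is of exact order $\sqrt t$.

We next let all parameters vary, including the dimension.

\begin{corollary}[Critical resolution]\label{cor:res}
Consider any sequence of problems satisfying \eqref{eq:A} with a fixed $c$. If $yQ((1-c)s)\to\infty$, then $\P(|\hat d-d|\ge\eps)\to0$. If $yQ((1+c)s)$ stays bounded, then this probability stays bounded away from zero.
\end{corollary}

The resolution is therefore given by the solution of $\Lambda uQ(u)=1$. By Lemma~\ref{lem:Q}, this solution is of order $1/\sqrt{nP_t}$ when it is below a small multiple of $(e/4)^{d/4}$, in agreement with \cite{andersson} for fixed $d$. A fixed precision, however, is reached while $nP_t$ is still exponentially small in $d$. The transition has an explicit profile.

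\begin{proposition}[The transition window]\label{prop:window}
Let $z\in\R$. Suppose that $d\to\infty$, $\eta(t)\to0$ and
\[
nP_t=(2/e)^{d/2}\exp\bigl((z+o(1))\sqrt{d/2}\bigr).
\]
Then $\hat d-d\to-2\log_2\Phi(z)$ in probability.
\end{proposition}

In particular, rounding $\hat d$ recovers $d$ with probability tending to one if $z>\Phi^{-1}(2^{-1/4})\approx0.998$, and with probability tending to zero if $z$ is smaller than this value.

\section{Conclusion and future work}\label{sec:conclusion}
For precisions $\eps\le1$ and bandwidths with $\eta(t)\le\eps/300$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the error probability of \eqref{eq:est} in the sense of \eqref{eq:main}. Only the absolute constants in that statement remain to be improved. We have not optimized them, and for numerical work in low dimension Proposition~\ref{prop:bern} is the more useful bound.

Our lower bounds concern this estimator and are not minimax statements. It would be interesting to find the analogue of \eqref{eq:main} for the kernel sum over all pairs in \cite{coifman}, and for bandwidths chosen from the data as in \cite{berry,andersson}.

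\begin{thebibliography}{99}
\bibitem{andersson} M.~Andersson, Concentration bounds for intrinsic dimension estimation using Gaussian kernels, arXiv:2512.04861, 2025.
\bibitem{bbm} G.~Ben Arous, L.~Bogachev and S.~Molchanov, Limit theorems for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005), 579--612.
\bibitem{berry} T.~Berry and J.~Harlim, Variable bandwidth diffusion kernels, \emph{Appl. Comput. Harmon. Anal.} 40 (2016), 68--96.
\bibitem{biroli} G.~Biroli and M.~M\'ezard, Kernel density estimators in large dimensions, arXiv:2408.05807, 2024.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{bkl} A.~Bovier, I.~Kurkova and M.~L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} 30 (2002), 605--651.
\bibitem{chen} J.~Chen and H.~Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, \emph{Statist. Probab. Lett.} 4 (1986), 281--283.
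\bibitem{coifman} R.~Coifman, Y.~Shkolnisky, F.~Sigworth and A.~Singer, Graph Laplacian tomography from unknown random projections, \emph{IEEE Trans. Image Process.} 17 (2008), 1891--1899.
\bibitem{dutta} A.~Dutta, R.~Dey, D.~Sargsyan and J.~Cabrera, Bias-corrected maximum-likelihood estimation of intrinsic dimension, arXiv:2612.38040, 2026.
\bibitem{farahmand} A.~Farahmand, C.~Szepesv\'ari and J.-Y.~Audibert, Manifold-adaptive dimension estimation, \emph{Proc. ICML} (2007), 265--272.
\bibitem{fuk} D.~Fuk and S.~Nagaev, Probability inequalities for sums of independent random variables, \emph{Theory Probab. Appl.} 16 (1971), 643--660.
\bibitem{gp} P.~Grassberger and I.~Procaccia, Measuring the strangeness of strange attractors, \emph{Physica D} 9 (1983), 189--208.
\bibitem{grillet} L.~Grillet and J.~Souto, Effective estimation of the dimensions of a manifold from random samples, arXiv:2209.01839, 2022.
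\bibitem{hahn} M.~Hahn and M.~Klass, Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound, \emph{Ann. Probab.} 25 (1997), 1451--1470.
\bibitem{hein} M.~Hein and J.-Y.~Audibert, Intrinsic dimensionality estimation of submanifolds in $\R^d$, \emph{Proc. ICML} (2005), 289--296.
\bibitem{jain} N.~Jain and W.~Pruitt, Lower tail probability estimates for subordinators and nondecreasing random walks, \emph{Ann. Probab.} 15 (1987), 75--101.
\bibitem{kim} J.~Kim, A.~Rinaldo and L.~Wasserman, Minimax rates for estimating the dimension of a manifold, \emph{J. Comput. Geom.} 10 (2019), 42--95.
\bibitem{seo} J.~Seo, W.~Jeong and J.~Kim, Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker--Planck equation, arXiv:2609.04822, 2026.
\end{thebibliography}

\appendix
\section{Classical inequalities}\label{app:classical}
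\begin{theorem}[{Bernstein; \cite[Theorem 2.10 and Corollary 2.11]{blm}}]\label{thm:bern}
Let $\xi_1,\dots,\xi_n$ be independent, with $\sum_i\E\xi_i^2\le v$ and $\sum_i\E(\xi_i)_+^j\le\frac12j!\,v\beta^{j-2}$ for all integers $j\ge3$. Then for $z>0$,
\[
\P\Bigl(\sum_i(\xi_i-\E\xi_i)\ge z\Bigr)\le\exp\Bigl(-\frac{z^2}{2(v+\beta z)}\Bigr).
\]
The condition for $j\ge3$ holds in particular if $\xi_i\le3\beta$ for all $i$.
\end{theorem}

\begin{theorem}[\cite{chen}]\label{thm:median}
The median of a gamma variable with shape $k>0$ and scale $1$ lies in $(k-1/3,\,k)$.
\end{theorem}

The data processing inequality gives $\tilde\P(E)\log(1/\P(E))\le\KL(\tilde\P\,\|\,\P)+\log2$ for every event $E$. Hence
\begin{equation}\label{eq:dp}
\tilde\P(E)\ge\tfrac12\quad\Longrightarrow\quad\P(E)\ge\tfrac14\exp\bigl(-2\KL(\tilde\P\,\|\,\P)\bigr).
\end{equation}

\section{Gaussian kernel proofs}\label{app:proofs}
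\subsection{Proof of Lemma~\ref{lem:geom}}
The domain of the graph contains the ball $\{z:\|z\|^2+L^2\|z\|^4<r^2\}$. Indeed, its intersection with this ball contains $0$, is open, and is relatively closed by compactness. For $\rho<r$, the part of $\Omega$ within distance $\rho$ of $x$ therefore projects onto a set lying between the balls of radii $\rho(1+L^2\rho^2)^{-1/2}$ and $\rho$. Consequently
\[
\Bigl(1-\frac{\kappa\rho}{p(x)}\Bigr)_+(1-M\rho^2)_+(1+L^2\rho^2)^{-m}\le R(\rho)\le\Bigl(1+\frac{\kappa\rho}{p(x)}\Bigr)(1+M\rho^2).
\]
For $\rho\ge r$ we have $0\le R(\rho)\le1/(p(x)v_dr^d)$. So for all $\rho>0$,
\[
\omega(\rho)\le\frac{\kappa\rho}{p(x)}(1+M\rho^2)+(M+mL^2)\rho^2+\Bigl(1+\frac1{p(x)v_dr^d}\Bigr)\mathbf 1\{\rho\ge r\}.
\]
Take $\rho=\sqrt{2tG'}$. Then $\E\rho^4=t^2(d+2)(d+4)\le\ell^4$, so $\E\rho^k\le\ell^k$ for $k=1,2,3$. This gives the first two terms of \eqref{eq:geom}. With $w=r^2/2t\ge2m$, Markov's inequality gives $\P(G'\ge w)\le2^{m+1}e^{-w/2}$. Also,
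\[
\P(G'\ge w)\le\frac{w^me^{-w}}{m!}\int_0^\infty e^{mu/w-u}\,du\le\frac{2w^me^{-w}}{m!}.
\]
Since $p(x)v_dr^d=P_tw^m/m!$, these two bounds give the last two terms.

The hypotheses of \cite[Lemma 3.7]{andersson} provide a radius $r_0=t^\gamma\le r$ such that
\begin{equation}\label{eq:five}
\begin{gathered}
\frac{2\kappa r_0}{p(x)}\le\frac{\eta_0}{10},\qquad Mr_0^2\le\frac{\eta_0}{10},\qquad \frac{2L^2r_0^4}{t}\le-\log\Bigl(1-\frac{\eta_0}{10}\Bigr),\\
e^{-r_0^2/2t}\le\frac{\eta_0}{10}4^{-m}P_t,\qquad \frac{r_0}{\sqrt{2t}}\ge\sqrt d+\sqrt{2\log(10/\eta_0)}.
\end{gathered}
\end{equation}
The last condition implies $r_0^2/2t\ge d+2\log(10/\eta_0)\ge d+4$. Hence $\ell^2\le r_0^2/2$ and $mL^2\ell^2\le L^2r_0^4/8t$. Each of the four terms in \eqref{eq:geom} is then at most $\eta_0/5$. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
By Fubini's theorem, $\E f(K)=\int_0^\infty f'(e^{-u})e^{-u}\,\P(U\le u)\,du$. Substituting $n\P(U\le u)=\nu(u)R(\sqrt{tu})$ gives \eqref{eq:identity}.

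For (a), apply \eqref{eq:identity} with $f(k)=k$ at the bandwidth $t/q\le2t$.

For (b), Theorem~\ref{thm:median} gives $\P(2G'\ge d+1)\ge1/2$. As $\omega$ is nondecreasing, $\omega(\sqrt{t(d+1)})\le2\eta$.

For (c), note that
\begin{equation}\label{eq:hprime}
0\le h_\theta'(k)=1-e^{-\theta k}+\theta ke^{-\theta k}\le2\min\{1,\theta k\}.
\end{equation}
Integration by parts gives $\E h_\theta'(e^{-G'})=H(\theta)$, so the first claim follows from \eqref{eq:identity}. The second follows from the first and $\min\{1,z\}\le2(1-e^{-z})$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}
The lower bound follows from $H(\theta)\le\theta\E e^{-G}=2^{-m}\theta$. By Theorem~\ref{thm:median}, $\P(G\le m)\ge1/2$. Hence $H(5e^mu)\ge\frac12(1-e^{-5u})\ge u$ for $u\le2/5$, which is the upper bound. For $\theta=\min\{Q(u),e^{m/2}\}$,
\[
u\ge H(\theta)\ge\tfrac12\theta\,\E[e^{-G};\,G\ge m/2]=\tfrac12\theta\,2^{-m}\,\P(G\ge m).
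\]
The last probability is positive and tends to $1/2$ as $d\to\infty$, so it is bounded below. Finally, $H(e^{m+z\sqrt m})\to\Phi(z)$ for every $z$, by the central limit theorem for $G$. \qed

\subsection{Proof of Proposition~\ref{prop:bern}}
By Lemma~\ref{lem:comp}(a), $n\E W\ge\Lambda\sigma_+$ and $n\E Y\le-\Lambda\sigma_-$. Expanding the squares and using the same lemma with $q=2,\frac32,1$ gives
\[
n\E W^2\le2^{-m}\Lambda V_+,\qquad n\E Y^2\le2^{-m}\Lambda V_-.
\]
For the upper tail, apply Theorem~\ref{thm:bern} to $-W_i\le1/(4a^2)$, with $\beta=2^{-m}B_+$.

For the lower tail, let $v=2^{-m}\Lambda V_-$. Since $Y\le1$, we may take $\beta=1/3$. Also,
\[
\frac{V_-}{1+\eta}\ge\min_{z\in\R}\bigl(1-2z(2/3)^m+z^22^{-m}\bigr)=1-(8/9)^m\ge\frac1{18}.
\]
Therefore $n\E Y_+^j\le n\E K^j\le(1+\eta)\Lambda j^{-m}\le18v(2/j)^m$. So we may also take for $\beta$ the supremum in the definition of $b_d$, and Theorem~\ref{thm:bern} applies with $\beta=b_d$.

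It remains to bound $b_d$, and it suffices to do so for large $m$. Let $\lambda=\frac14m\log m$. For $3\le j\le\sqrt m$ we have $36\lambda^{j-2}/j!\le36\lambda^{\sqrt m}\le(3/2)^m$. For $j>\sqrt m$ we have $36\lambda^{j-2}/j!\le36e^\lambda\le(\sqrt m/2)^m$. In both cases $36\lambda^{j-2}/j!\le(j/2)^m$, so $b_d\le1/\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}
As $1/b\le\bar\theta$, Lemma~\ref{lem:comp}(c) gives
\[
n\E[K\min\{1,K/b\}]\le2\Lambda(5s/4+2\eta)\le3y.
\]
This implies the first claim, and also $n\E[\min\{Y_+,b\}^2]\le3by$. By \eqref{eq:asym} and \eqref{eq:means},
\[
n\E Y_-^2\le n\E K/\tilde a^2\le4\cdot4^{-m}\Lambda\le28y/\bar\theta\le28by .
\]
Adding the last two bounds gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:enlarge}}
We must show that $m\log(1+(\log J)/v)\le J/2$. From $\Lambda\le e^m$ and $m!\ge(m/e)^m$ we get $e^{-J}\le(e^2v/m)^m$. With $\xi=J/m$, this reads $m/v\le e^{2+\xi}$.

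If $\xi\le1$, then $m\log(1+(\log J)/v)\le e^3\log J\le J/2$ for large $J$.

If $\xi>1$, we use $v\ge1$ to write
\[
\frac{\log J}{v}\le\frac{\log J}{v^{1/4}}\le(\xi e^{2+\xi})^{1/4}\,\frac{\log J}{J^{1/4}}.
\]
The ratio $(\xi e^{2+\xi})^{1/4}/(e^{\xi/2}-1)$ is bounded on $[1,\infty)$. So for $J$ above an absolute constant, $(\log J)/v\le e^{\xi/2}-1$, which is the required inequality. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}
We have $W>0$ exactly when $K>a^{-2}$. Markov's inequality gives $n\P(W>0)\le a^2n\E K\le4^{m+1}\Lambda$. By Lemma~\ref{lem:comp}(b),
\[
\P(W>0)\le\frac{\P(U\le(d+1)\log2)}{\P(U\le d+1)}\le\frac{1.02}{0.98}\sqrt{\log2}<0.9 .
\]

For the second claim, set
\[
g(\lambda)=n\E\bigl[We^{-\lambda W_+}\bigr]=n\E W-n\E h_\lambda(W_+).
\]
This function is convex and nonincreasing. Since $H<1$ and $(1+c)s\le2/5$, it suffices to treat the case $H(\theta)\le2/5$, at the cost of a factor $2/5$ in $c_0$. We abbreviate $H=H(\theta)$. Choose $d_0=d_0(c)$ so that $20(e/3)^m\le c/5$ for $d>d_0$.

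\subsubsection*{Large dimension}
Let $d>d_0$. We have $0\le K-W_+\le\sqrt K/a$, so \eqref{eq:hprime} gives $h_\theta(K)-h_\theta(W_+)\le2\theta K^{3/2}/a$. By Lemmas~\ref{lem:comp} and~\ref{lem:Q},
\[
n\E h_\theta(W_+)\ge\Lambda\bigl(H-2\eta-4\theta3^{-m}\bigr)\ge\Lambda\bigl(H-2\eta-20(e/3)^mH\bigr).
\]
Now $H-s\ge4cH/5$ and $4\eta\le cH/5$. Together with \eqref{eq:means}, this gives $g(\theta)\le-2c\Lambda H/5$. The same bound holds for $g(C_0\theta)$ with any $C_0\ge1$.

\subsubsection*{Bounded dimension}
Let $d\le d_0$, and consider the shell $0.8(d+1)<U\le d+1$. On it $a\sqrt K\le e^{-0.1}$, so $W_-\ge(1-e^{-0.1})(2e)^{-(d+1)/2}$. By Lemma~\ref{lem:comp}(b), $n$ times its probability is at least $(0.98-1.02\sqrt{0.8})\,\nu(d+1)\ge0.06\,\nu(d+1)$. Hence $n\E W_-\ge c_1\Lambda$ for some $c_1\in(0,1)$ depending only on $d_0$.

Put $\lambda_1=2^{d_0+3}/c_1$. For $\lambda\ge\lambda_1$,
\[
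g(\lambda)\le n\P(W>0)/\lambda-c_1\Lambda\le-c_1\Lambda/2 .
\]
For $\lambda\le\lambda_1$, convexity and $g(0)\le2\Lambda H$ give $g(\lambda)\le2\Lambda H-c_1\Lambda\lambda/(2\lambda_1)$. Take $C_0=6\lambda_1/c_1$ and recall that $\theta\ge H$. Whichever range contains $C_0\theta$, we obtain $g(C_0\theta)\le-c_1\Lambda H/2$. \qed

\subsection{Proof of Corollary~\ref{cor:res}}
The second claim follows from \eqref{eq:low1}. For the first, by Theorem~\ref{thm:upper} it suffices to show that $\Pi(y/C)\to0$. This is clear if $y\to\infty$, so by passing to subsequences we may assume that $y$ is bounded.

Let $\theta=Q((1-c)s)$, $v=1+\log_+(C/y)$ and $w=\log(\theta/2)$. Then $w\le m$ by Lemma~\ref{lem:Q}, and $w-v\to\infty$ because $y\theta\to\infty$. The density $f$ of $G'$ increases on $[0,m]$, so eventually
\[
(w-v)f(v)\le\P(G'\le w)\le\P(G\le\log\theta)\le2H(\theta)\le2s .
\]
Therefore $\Pi(y/C)\le\nu(v)=\Lambda e^vf(v)\le2e\max\{y,C\}/(w-v)\to0$. \qed

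\subsection{Proof of Proposition~\ref{prop:window}}
The hypothesis says that $\log\Lambda=-m+(z+o(1))\sqrt m$. Let $A=\sum_iK_i/\Lambda$ and $B=\sum_i\sqrt{K_i}/(2^m\Lambda)$, so that $\hat d-d=2\log_2(B/A)$. By Lemma~\ref{lem:comp}(a), $\E B\to1$ and $\Var B\le(1+\eta)/(4^m\Lambda)\to0$. Thus $B\to1$ in probability.

For fixed $\lambda>0$, \eqref{eq:identity} and the central limit theorem for $G'$ give
\[
n\E\bigl[1-e^{-\lambda K/\Lambda}\bigr]=\lambda\,\E\exp\bigl(-\lambda e^{-G'}/\Lambda\bigr)+O(\lambda\eta)\to\lambda\Phi(z).
\]
By Lemma~\ref{lem:comp}(b) and Stirling's formula, eventually $n\ge\nu(2m)/2$, which tends to infinity. Hence $\E e^{-\lambda A}\to e^{-\lambda\Phi(z)}$ for every $\lambda>0$, and $A\to\Phi(z)$ in probability. \qed

\end{document}
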